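\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Xor}{\mathrm{XOR}}
\DeclareMathOperator{\Span}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[A Short Proof that Diversity is Necessary]{A Short Proof that Diversity is Necessary\\ in Genetic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brandenberger, Doron-Arad and Mossel measure the value of diversity in genetic search through parity learning. A policy draws random linear equations satisfied by a hidden $x\in\F_2^n$ and XORs them, with the aim of producing the equation whose coefficient vector is $x$. Their main theorem states that a policy that remembers only $w$ equations has optimal query complexity $\Theta(w+2^{n-w})$.

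We give a short, self-contained proof of this theorem for all $n$ and $w$. Our policy uses one stored equation as a \emph{pointer} to its current guess and a second one to build that guess. Its analysis is a sum of four expected waiting times. We also give a direct proof of the companion theorem that efficient policies need $\Theta(n^2)$ bits of memory, which was originally deduced from Raz's time--space lower bound.
\end{abstract}

\maketitle

\section{Introduction}

Systems such as FunSearch~\citep{funsearch} and AlphaEvolve~\citep{alphaevolve} keep a pool of solutions and call a language model to create new ones from it. Since these calls are expensive, one would like to know how their number depends on the size of the pool. \citet{BDM} introduced the generation--mutation--recombination (GMR) framework to study questions of this kind. Their main result settles the question for parity learning: with vectors of length $n$ and a pool of size $w$, constant success probability takes $\Theta(w+2^{n-w})$ queries.

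Most of their proof is spent on the upper bound. The difficulty is that the pool is the policy's \emph{only} memory. The policy can store $w-O(1)$ equations, with coefficient vectors spanning a space $S$, and wait for a generated vector in the coset $x+S$. From such a vector, $O(w)$ XORs lead to the hidden target $x$. But the policy does not know $x$, and it has nowhere to write down a guess.

\citet{BDM} overcome this by letting one seed vector do two jobs: it determines a guess for $x$, and it is the starting point from which that guess is built. The guess must then both solve the stored equations and lie in the coset of the seed. To arrange this, they construct $S$ with $S\cap S^\perp=\{0\}$, which over $\F_2$ involves a separate case for alternating forms. They next screen each guess using a tuned acceptance probability, bound the cost of wrongly accepted guesses, and place marker candidates in the pool to record the current phase.

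\subsection*{Our Contribution}
We show that all of these steps can be dropped.

\subsubsection*{A simpler proof of the diversity theorem}
We give the two jobs to two candidates. The first is a \emph{pointer}: its bits are read as an index into the list of solutions of the stored equations, and it is kept until a fresh equation refutes that solution. The second is an \emph{accumulator}, which is moved toward the solution that the pointer names. The two need no algebraic relation to each other, so any $S$ will do. A correct pointer is never refuted, so the policy never has to decide that its guess is right. It just tosses a coin in each round to choose which candidate to work on. This proves the upper bound in Theorem~\ref{thm:pool}. The lower bound of \citet{BDM} is already short, and we include a condensed version of their argument.

\subsubsection*{A direct proof of the memory theorem}
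\citet{BDM} also prove that efficient policies with arbitrary states need quadratically many bits of memory, by a reduction to the theorem of \citet{Raz}. We observe that the rules of the GMR framework attach a subspace to every memory state. This lets us skip the difficult part of Raz's proof and finish with its elementary counting step, which we give in full (Theorem~\ref{thm:memory}). The proof of Theorem~\ref{thm:pool} does not depend on this part.

\subsection*{Organization}
We recall the model in Section~\ref{sec:model} and describe the origin of the ideas we use in Section~\ref{sec:related}. Both theorems are stated and proved in Section~\ref{sec:parity}, and Section~\ref{sec:discussion} contains closing remarks.

\section{A Formal Model of Genetic Search for Parities}
\label{sec:model}

The definitions in this section are those of \citet{BDM}, specialized to parity learning. All vector arithmetic is over $\F_2$.

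\begin{definition}
Let $x\in\F_2^n$ be hidden. In the instance $\mathfrak G_x^{\mathrm{par}}$, a \emph{candidate} is a pair $(a,b)\in\F_2^n\times\F_2$. We call $a$ its \emph{vector}, and its utility is $\mathbf 1\{a=x\}$. In each round, a randomized policy $\pi$ queries one candidate by applying one of two unit-cost operators.
\begin{itemize}
\item \emph{Generation} returns $(a,a\cdot x)$ for a fresh uniform $a\in\F_2^n$.
\item \emph{Recombination}, or $\Xor$, takes previously queried candidates $(a,b)$ and $(a',b')$ and returns $(a+a',b+b')$.
\end{itemize}

\smallskip
\noindent\textbf{Feedback model:} The policy sees each queried candidate and its utility, and has no other access to $x$.

\smallskip
\noindent\textbf{Query complexity:} Let $a_t$ be the vector queried in round $t$, and let $\tau:=\inf\{t:a_t=x\}$. The value of $\pi$ after $T$ rounds is
\[
V_T^\pi=V_T^\pi(\mathfrak G_x^{\mathrm{par}}):=\Pr(\tau\le T),
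\]
where the probability includes a uniform choice of $x$.
\end{definition}

Every queried candidate $(a,b)$ satisfies $a\cdot x=b$, so we also call it an \emph{equation}. We consider two restrictions on the state that a policy carries between rounds. Under both, the policy chooses its operator and inputs from its state, the round number and fresh randomness. It then computes its next state from these and the new feedback.

\subsection*{Diversity}
A policy has \emph{live pool size} $w$ if its whole state is an ordered list of at most $w$ queried candidates, called the \emph{pool}. The pool starts empty and supplies the inputs of every $\Xor$. The only candidate that can enter it in a round is the one queried in that round.

\subsection*{Bounded memory policies}
A policy has \emph{memory} $M$ if its whole state after round $t$ is a string $\sigma_t\in\{0,1\}^M$. A previously queried candidate can serve as an input only if the policy can recover its value from this string.

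\section{Related Work}
\label{sec:related}

\subsection*{Related models}
Black-box algorithms that remember only a few search points were studied by \citet{DJW}. In that setting, \citet{DW} use the stored points themselves to encode what the algorithm has learned. Our pointer is in the same spirit, although a GMR policy cannot write a string of its choice and must wait for a suitable one. Representing a hypothesis by retained examples is also the idea behind sample compression~\citep{LW}.

\subsection*{Related results}
The only earlier proof of Theorem~\ref{thm:pool} that we know is that of \citet{BDM}. From their upper bound we keep the stored basis, the testing of guesses on fresh equations, and the final XORs within a coset. The rule of holding a hypothesis until it is contradicted, and then drawing another at random, is the \emph{memoryless learner} of learning theory~\citep{Niyogi,KR}. What we add is a way to run this learner in one slot of the pool, separately from the construction of the target.

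\citet{Raz} proved that learning parities from a stream requires quadratic memory or exponentially many samples. He reduces general branching programs to programs whose states carry subspaces, and then bounds the probability of reaching a fixed subspace. The recent proof of \citet{HMVW}, which covers quantum memory, replaces the reduction by a minimax argument and retains the second step. The counting in Section~\ref{sec:memory} is this second step, and is due to Raz. In place of the reduction, we label each state by what all paths leading to it have queried. Similar labels appear in the work of \citet{RZ} on the memory-bounded coupon collector.

\section{Diversity and Memory are Necessary for Parity Learning}
\label{sec:parity}

The following are Theorems~3 and~4 of \citet{BDM}, with explicit constants.

\begin{theorem}[Diversity is necessary]
\label{thm:pool}
Let $n\ge2$ and $1\le w\le n$.
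\begin{enumerate}
\item Some policy $\pi$ with live pool size $w$ has $V_T^\pi\ge2/3$ for $T=96(w+2^{n-w})$.
\item If $\pi$ has live pool size at most $w$ and $V_T^\pi\ge2/3$, then $T\ge\frac14(w+2^{n-w})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Memory is necessary]
\label{thm:memory}
Let $n\ge2$.
\begin{enumerate}
\item Some policy $\pi$ with memory $2n^2$ has $V_T^\pi\ge2/3$ for $T=144n$.
\item If $\pi$ has memory $M\le n^2/20$ and $T\le2^{n/10}$, then $V_T^\pi=O(2^{-n/10})$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:pool}}
We begin with the lower bound, following \citet{BDM}. Its point is that the span of the pool can acquire $x$ only if a generated vector falls in one particular coset.

\begin{lemma}
\label{lem:lower}
If $\pi$ has live pool size at most $w$, then $V_T^\pi\le2^{T-n}$ and $V_T^\pi\le2^{-n}+T2^{w-n}$.
\end{lemma}

\begin{proof}
In every round $t$, draw a uniform $A_t\in\F_2^n$, independent of $x$ and of the past, to be used if the policy generates in that round. The vectors $a_1,\dots,a_T$ lie in $\Span(A_1,\dots,A_T)$, which is independent of $x$ and has at most $2^T$ elements. This gives the first bound.

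Let $L_t$ be the span of the vectors in the pool after round $t$. Then $L_0=\{0\}$ and
\begin{equation}\label{eq:span}
\Span(L_t,a_t)\subseteq\Span(L_{t-1},A_t)=L_{t-1}\cup(A_t+L_{t-1}).
\end{equation}
Considering the first round in which the right-hand side contains $x$, we see that
\begin{equation}\label{eq:hit}
x\ne0\text{ and }\tau\le T\quad\Longrightarrow\quad A_t\in x+L_{t-1}\text{ for some }t\le T.
\end{equation}
Since $|L_{t-1}|\le2^w$, each of these $T$ events has probability at most $2^{w-n}$. Adding $\Pr(x=0)=2^{-n}$ gives the second bound.
\end{proof}

We turn to the upper bound. The pool will hold, in this order, $w-2$ fixed \emph{basis equations}, an \emph{accumulator}, and possibly a \emph{pointer}.

\begin{lemma}
\label{lem:upper}
There is a policy with live pool size $w$ such that $\E\tau\le4w+32\cdot2^{n-w}$ for every $x$.
\end{lemma}

\begin{proof}
For $w=1$, generating in every round gives $\E\tau=2^n$. Let $w\ge2$ and $D:=2^{n-w+2}$.

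\medskip
\noindent\textbf{Policy $\pi$.}
\begin{enumerate}
\item \emph{Set up.} Generate equations, keeping those whose vectors enlarge the span of the pool, until $w-1$ are stored. The first $w-2$ are the basis equations $(u_i,\beta_i)$, and the last is the accumulator.
\end{enumerate}
The space $S:=\Span(u_1,\dots,u_{w-2})$ has $D$ cosets, and the system $u_i\cdot y=\beta_i$ has $D$ solutions $y$, one of which is $x$. Number the solutions $0,\dots,D-1$ in lexicographic order. When a pointer is present, the \emph{guess} is the solution whose number is written in the first $n-w+2$ bits of the pointer's vector. In each round after the setup, a fair coin selects one of the next two steps.
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{Learn.} Generate $(v,b)$. If there is no pointer, store $(v,b)$ as the pointer. Otherwise use it only to test the guess $y$, and delete the pointer if $v\cdot y\ne b$.
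\item \emph{Build.} Let $a$ be the vector of the accumulator. If there is a guess $y$ and $a+y$ is a nonempty sum of distinct $u_i$, replace the accumulator by its $\Xor$ with the first basis equation in that sum. Otherwise replace it by a newly generated equation.
\end{enumerate}

Each round makes one query and leaves at most $w$ candidates in the pool. The length of the pool shows whether the setup is over and whether there is a pointer, and everything else is computed from its entries. So $\pi$ has live pool size $w$. We now fix $x$ and count rounds.

\smallskip
\textit{Step 1.} During the setup the pool spans a proper subspace, so each equation is kept with probability at least $1/2$. The setup takes at most $2w$ rounds in expectation.

\smallskip
\textit{Step 2.} A missing pointer is supplied after $2$ rounds in expectation, and its guess is $x$ with probability $1/D$, independently of the past. A guess $y\ne x$ fails each test with probability $1/2$, so it lasts $4$ rounds in expectation. Hence the guess becomes $x$ after at most $6D$ further rounds in expectation. From then on it passes every test and never changes.

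\smallskip
\textit{Step 3.} Suppose that the guess is $x$. While $a\notin x+S$, each building step redraws $a$ uniformly, so $a$ is in $x+S$ after at most $2D$ rounds in expectation. Each later building step removes one term from the expansion of $a+x$ in the $u_i$. Thus $a=x$ after at most $2w$ more rounds in expectation. The accumulator is a queried candidate, so the target has been queried by then.

\smallskip
\textit{Query count.} In total, $\E\tau\le2w+6D+2D+2w=4w+32\cdot2^{n-w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
The policy of Lemma~\ref{lem:upper} has $\E\tau\le T/3$ for $T=96(w+2^{n-w})$, so Markov's inequality gives (1). For (2), let $V_T^\pi\ge2/3$. The first bound of Lemma~\ref{lem:lower} forces $T\ge n\ge w$. Since $2^{-n}\le1/4$, the second forces $3T\ge2^{n-w}$. Adding the two inequalities gives $4T\ge w+2^{n-w}$.
\end{proof}

\begin{remark}
The policy reads neither the round number nor the utilities. If one also wishes to charge a slot for the candidate being examined within a round, it suffices to run the policy with $w-1$ in place of $w$ when $w\ge2$. This at most doubles the bound.
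\end{remark}

\subsection{Proof of Theorem~\ref{thm:memory}}
\label{sec:memory}
A policy with bounded memory has an implicit pool, made of the vectors that its state guarantees to have been queried. We show that the span of this pool obeys \eqref{eq:span}, and that with few states it is unlikely ever to have large dimension.

\begin{proof}
For (1), use the policy of Theorem~\ref{thm:pool} with $w=n$. It needs $96(n+1)\le144n$ queries, and the entries and length of its pool fit in $n(n+1)+n\le2n^2$ bits.

For (2), fix $x\ne0$ and let $A_t$ be as in Lemma~\ref{lem:lower}.

\smallskip
\textit{The implicit pool.} A \emph{run} is a sequence of rounds that has positive probability for this $x$, where each round records the operator, the values of its inputs, its output and the new state. For a state $\sigma$ reachable in $t$ rounds, let $K_t(\sigma)$ be the set of vectors queried in \emph{every} $t$-round run that ends in $\sigma$. Put $L_t:=\Span K_t(\sigma_t)$. Then $L_0=\{0\}$, and each $L_t$ takes at most $2^M$ values.

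Consider a $t$-round run and a vector $v\notin K_{t-1}(\sigma_{t-1})$. Some $(t-1)$-round run reaches $\sigma_{t-1}$ without querying $v$. Appending round $t$ of the given run to it produces another run, because the law of round $t$ depends only on $x$, $t$ and $\sigma_{t-1}$. This new run shows that $v$ is not the vector of an input in round $t$, and that $v\notin K_t(\sigma_t)$ unless $v=a_t$. Hence the input vectors of round $t$ lie in $K_{t-1}(\sigma_{t-1})$, and
\[
K_t(\sigma_t)\subseteq K_{t-1}(\sigma_{t-1})\cup\{a_t\}.
\]
So \eqref{eq:span} holds for these spaces $L_t$, and with it \eqref{eq:hit}.

\smallskip
\textit{Small spans.} Let $k:=\lceil n/5\rceil$. By \eqref{eq:hit}, the probability that $\tau\le T$ and $\dim L_t<k$ for all $t\le T$ is at most $T2^{k-n}$.

\smallskip
\textit{Large spans.} By \eqref{eq:span}, the dimension rises by at most one per round. If it reaches $k$ by round $T$, then the first $L_t$ of dimension $k$ belongs to a fixed list of at most $T2^M$ subspaces of dimension $k$. Fix $W$ on this list, and call round $t$ \emph{useful} if
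\[
\dim L_{t-1}<k\qquad\text{and}\qquad A_t\in L_{t-1}+W.
\]
Given the past, a round is useful with probability at most $2^{2k-n}$. By \eqref{eq:span}, $\dim(L_t\cap W)$ rises by at most one per round, and only when $W$ meets $A_t+L_{t-1}$. Therefore $W$ can be the first span of dimension $k$ only if at least $k$ of the first $T$ rounds are useful. A union bound over the choice of $k$ rounds shows that this has probability at most $(T2^{2k-n})^k$.

\smallskip
Summing over $W$, and then averaging over $x$, we obtain
\[
V_T^\pi\le2^{-n}+T2^{k-n}+T2^M\bigl(T2^{2k-n}\bigr)^k.
\]
For $T\le2^{n/10}$ the second term is at most $2^{1-7n/10}$, and $T2^{2k-n}\le2^{2-n/2}$. If also $M\le n^2/20$ and $n\ge4$, the third term is at most $2^{n/2-n^2/20}$. Hence $V_T^\pi=O(2^{-n/10})$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

Parity learning in the GMR framework contains two tasks: identifying $x$, and producing a candidate with vector $x$. The upper bound becomes simple when each task has its own slot in the pool, and the extra slot costs only a constant factor in queries.

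The exponential lower bounds come from the second task alone. Both the bound $T2^{w-n}$ in Lemma~\ref{lem:lower} and the argument of Section~\ref{sec:memory} hold for each fixed $x\ne0$, so they apply even to a policy that is told $x$. This explains why Theorem~\ref{thm:memory} needs no lower bound for learning. Our argument does rely on the rule that inputs must have been queried, and so it does not reprove Raz's theorem for general streaming algorithms.

\end{document}
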